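# A short analysis of a derivative-free iteration for nonlinear ill-posed equations with monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** George and Nair [5] proved convergence and an error bound for a derivative-free iteration for monotone equations whose operator has a bounded self-adjoint derivative on a suitable ball. The error bound also requires a source condition and a nonlinearity condition with a small constant. We give a shorter proof under the same hypotheses, after two necessary corrections to the printed statement. One step of the method is a convex combination of a nonexpansive map fixing the exact solution and a point containing all the noise. This gives solvability of the regularized equation, convergence and stability together, without operator integrals or an existence theorem for monotone operators.

**Keywords:** Derivative-free method, Lavrentiev regularization, monotone operator, nonexpansive map, source condition

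**MSC 2020:** 47J06, 47H05, 47H09, 65J15, 65J20

## 1 Introduction

Let $X$ be a real Hilbert space, and let $F:D(F)\subseteq X\to X$ be monotone, that is, $\langle F(u)-F(w),u-w\rangle\ge0$ for $u,w\in D(F)$. We wish to approximate a solution $x^\dagger$ of

$$F(x)=y \tag{1.1}$$

from data $y^\delta$ with $\|y^\delta-y\|\le\delta$. Since $x^\dagger$ need not depend continuously on $y$, Lavrentiev's method replaces (1.1) by

$$F(x)+\alpha(x-x_0)=y^\delta, \tag{1.2}$$

with a parameter $\alpha>0$ and an initial guess $x_0$. Closed balls are written $\overline{B(x,r)}$.

Semenova [12] solved (1.2) by a contractive iteration which evaluates only $F$, with a step size depending on $\alpha$. George and Nair [5] showed that the step size can be independent of $\alpha$ if $F'$ is self-adjoint and bounded on a sufficiently large ball. Their main result consists of the geometric convergence of the iterates [5, Theorem 2.3] and, under source and nonlinearity conditions, an error bound for the stopped iteration [5, Theorem 3.4]. Part of the error analysis goes back to Shubha, George and Jidesh [13]. A related method in Hilbert scales is studied in [4].

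Our purpose is to prove both statements more simply. The proof in [5] has four parts:

1. It imports the solvability of (1.2) from monotone operator theory.
2. It derives a priori estimates for the regularized solutions.
3. It runs an induction which simultaneously locates the iterates, constructs integral means of $F'$ and estimates the error.
4. It bounds the regularization error through a further operator integral.

Here the first three parts are replaced by the observation that the iteration has the form

$$x\mapsto q_\alpha S(x)+(1-q_\alpha)z,\qquad z=x_0+\frac{y^\delta-y}{\alpha},\qquad 0<q_\alpha<1,$$

where $S$ is nonexpansive and $S(x^\dagger)=x^\dagger$. A ball about $x^\dagger$ is then invariant by convexity, before any regularized solution is known to exist. Banach's theorem supplies that solution together with the convergence, and the noise only moves the point $z$. Just one inequality from the second part is still derived separately. The fourth part becomes a single application of the mean value inequality.

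The tools are classical, and our contribution is the shorter proof assembled from them. Averaging a nonexpansive map with a constant is the device of Browder [2] and Halpern [6]. Estimating a gradient step through its symmetric derivative is standard [11]. Plato and Hofmann [10, Section 6.2] note the contraction factor used below for a projected iteration with a cocoercive operator. Balls about $x^\dagger$ occur in Tautenhahn's existence theorem [14, Theorem 1.1].

The auxiliary map in Section 3 is the modified Newton map (see [3, 15]). We use it to express the resolvent argument of [5, 13] without integrals, by bounding the distance to a fixed point by a displacement, as in Palais [8]. Related estimates of the regularization error are given in [1, 7].

Two corrections to [5] are necessary for its error bound to be true.

- The bound is printed as an equality with a constant defined by a minimum. It must be an inequality, and the proof in [5] gives the corresponding maximum.
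- The estimate in [5, Assumption 3.1] is printed only for directions lying in a ball about $x_0$. The proof there applies it without this restriction, and so do we.

Section 2 proves convergence and Section 3 proves the error bound. Section 4 recovers the rates for the two parameter choices in [5], and ends with examples showing that neither correction can be avoided.

## 2 The iteration and its convergence

Put $r_0:=\|x^\dagger-x_0\|$ and let $r\ge2(r_0+1)$. The standing hypotheses, taken from [5], are that $F$ is monotone and that

(i) $\overline{B(x_0,r)}\subseteq D(F)$;

(ii) the Fréchet derivative $F'(x)$ exists and is self-adjoint at each point of this ball;

(iii) $\|F'(x)\|\le\beta_0$ on this ball, for some $\beta_0>0$.

At interior points of the ball we have $0\le F'(x)\le\beta_0I$, because

$$\langle F'(x)h,h\rangle=\lim_{t\to0}t^{-2}\langle F(x+th)-F(x),th\rangle\ge0.$$

Besides Banach's fixed point theorem, we use two textbook facts.

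- *Mean value inequality.* A Fréchet differentiable map whose derivative has norm at most $L$ on a convex set is $L$-Lipschitz on that set.
- *Spectral bound.* If $A$ is self-adjoint, $0\le A\le cI$, and $g$ is continuous on $[0,c]$, then $\|g(A)\|\le\max_{[0,c]}|g|$.

The exact-data version of (1.2) is

$$F(x)+\alpha(x-x_0)=y. \tag{2.1}$$

**The method.** Fix $a>0$. For $0<\delta\le\alpha\le a$, set

$$\beta:=\frac1{\beta_0+a},\qquad q_\alpha:=1-\beta\alpha\in(0,1),$$

and define

$$x^\delta_{0,\alpha}=x_0,\qquad x^\delta_{n+1,\alpha}=x^\delta_{n,\alpha}-\beta\big[F(x^\delta_{n,\alpha})+\alpha(x^\delta_{n,\alpha}-x_0)-y^\delta\big]. \tag{2.2}$$

**Theorem 2.1.** *Assume (i)–(iii), and let $0<\delta\le\alpha\le a$. Equations (1.2) and (2.1) have unique solutions $x_\alpha^\delta$ and $x_\alpha$ in $D(F)$, and $\|x_\alpha-x_0\|\le r_0$. The iterates (2.2) stay in $\overline{B(x_0,r)}$, and for all $n\ge0$,*

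$$\|x^\delta_{n,\alpha}-x_\alpha\|\le r_0q_\alpha^n+\frac\delta\alpha, \tag{2.3}$$

$$\|x^\delta_{n,\alpha}-x^\delta_\alpha\|\le(r_0+1)q_\alpha^n. \tag{2.4}$$

*Proof.* The ball $K:=\overline{B(x^\dagger,r_0+1)}$ lies in the interior of $\overline{B(x_0,r)}$. On $K$, define

$$S(x):=x-\tau(F(x)-y),\qquad \tau:=\frac{\beta}{q_\alpha}=\frac1{\beta_0+a-\alpha}\le\frac1{\beta_0}.$$

Since $S'(x)=I-\tau F'(x)$ is self-adjoint and lies between $0$ and $I$, the map $S$ is nonexpansive. It fixes the center of $K$, so $S(K)\subseteq K$. By convexity, for each $z\in K$ the map

$$T_z(x):=q_\alpha S(x)+(1-q_\alpha)z=x-\beta\big[F(x)+\alpha(x-z)-y\big]$$

is a $q_\alpha$-contraction of $K$ into itself.

Both $x_0$ and $z^\delta:=x_0+(y^\delta-y)/\alpha$ belong to $K$. The fixed points $x_\alpha$ of $T_{x_0}$ and $x_\alpha^\delta$ of $T_{z^\delta}$ solve (2.1) and (1.2), respectively. Moreover, $x^\delta_{n,\alpha}=T_{z^\delta}^n(x_0)$ stays in $K$ and converges to $x^\delta_\alpha$. Uniqueness holds in all of $D(F)$, since two solutions $u,w$ of either equation satisfy $\alpha\|u-w\|^2=-\langle F(u)-F(w),u-w\rangle\le0$.

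By (2.1) and monotonicity,

$$\alpha\langle x_0-x_\alpha,x_\alpha-x^\dagger\rangle=\langle F(x_\alpha)-F(x^\dagger),x_\alpha-x^\dagger\rangle\ge0.$$

Therefore $r_0^2=\|(x_0-x_\alpha)+(x_\alpha-x^\dagger)\|^2\ge\|x_0-x_\alpha\|^2$.

Subtracting $x_\alpha=T_{x_0}(x_\alpha)$ from $x^\delta_{n+1,\alpha}=T_{z^\delta}(x^\delta_{n,\alpha})$ gives

$$\|x^\delta_{n+1,\alpha}-x_\alpha\|\le q_\alpha\|x^\delta_{n,\alpha}-x_\alpha\|+(1-q_\alpha)\frac\delta\alpha,$$

and iterating this inequality proves (2.3). In the limit, $\|x^\delta_\alpha-x_\alpha\|\le\delta/\alpha\le1$. Thus $\|x_0-x_\alpha^\delta\|\le r_0+1$, and (2.4) follows because $T_{z^\delta}$ is a $q_\alpha$-contraction. □

The stopping index of [5] is

$$n_{\alpha,\delta}:=\min\{n\in\mathbb N:\alpha q_\alpha^n\le\delta\}.$$

From (2.3) we obtain

$$\|x^\delta_{n,\alpha}-x^\dagger\|\le\|x_\alpha-x^\dagger\|+(r_0+1)\frac\delta\alpha\qquad\text{for all }n\ge n_{\alpha,\delta}. \tag{2.5}$$

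Theorem 2.1 contains [5, Theorem 2.3], and (2.5) implies the bound of [5, Theorem 2.4].

## 3 Error bounds under a source condition

Write $A:=F'(x_0)$. To estimate $\|x_\alpha-x^\dagger\|$, we use the two remaining hypotheses of [5].

**Assumption 3.1.** For some $k_0\ge0$, each $x\in\overline{B(x_0,r)}$ and each $h\in X$ admit an element $\Phi(x,x_0,h)\in X$ with

$$[F'(x)-A]h=A\Phi(x,x_0,h),\qquad\|\Phi(x,x_0,h)\|\le k_0\|h\|\,\|x-x_0\|.$$

**Assumption 3.2.** We have $x_0-x^\dagger=\varphi(A)v$ with $\|v\|\le1$. Here $\varphi$ is continuous and strictly increasing on $[0,a_0]$, where $a_0\ge\|A\|$, and it satisfies $\varphi(0)=0$ and

$$\sup_{0\le\lambda\le a_0}\frac{\alpha\varphi(\lambda)}{\lambda+\alpha}\le\varphi(\alpha)\qquad\text{for }0<\alpha\le a_0.$$

In the next theorem, the condition $\alpha\le a_0$ only ensures that $\varphi(\alpha)$ is defined.

**Theorem 3.3.** *Suppose that (i)–(iii) and Assumptions 3.1 and 3.2 hold, with $q:=k_0r_0<1$. If $0<\delta\le\alpha\le\min\{a,a_0\}$, then for every $n\ge n_{\alpha,\delta}$,*

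$$\|x^\delta_{n,\alpha}-x^\dagger\|\le\frac{\varphi(\alpha)}{1-q}+(r_0+1)\frac\delta\alpha. \tag{3.1}$$

*Proof.* By (2.1), $x_\alpha$ is a fixed point of

$$N(x):=x-(A+\alpha I)^{-1}\big[F(x)+\alpha(x-x_0)-y\big].$$

Assumption 3.1 gives

$$N'(x)h=(A+\alpha I)^{-1}[A-F'(x)]h=-(A+\alpha I)^{-1}A\,\Phi(x,x_0,h).$$

Since $\|(A+\alpha I)^{-1}A\|\le1$, the map $N$ is $q$-Lipschitz on $\overline{B(x_0,r_0)}$. This ball contains $x^\dagger$ and, by Theorem 2.1, also $x_\alpha$. Assumption 3.2 and the spectral bound give

$$\|N(x^\dagger)-x^\dagger\|=\|\alpha(A+\alpha I)^{-1}\varphi(A)v\|\le\varphi(\alpha).$$

Consequently,

$$\|x_\alpha-x^\dagger\|\le\|N(x_\alpha)-N(x^\dagger)\|+\|N(x^\dagger)-x^\dagger\|\le q\|x_\alpha-x^\dagger\|+\varphi(\alpha).$$

Thus $\|x_\alpha-x^\dagger\|\le\varphi(\alpha)/(1-q)$, and (2.5) yields (3.1). □

In particular, for $n\ge n_{\alpha,\delta}$,

$$\|x^\delta_{n,\alpha}-x^\dagger\|\le C\Big(\varphi(\alpha)+\frac\delta\alpha\Big)\qquad\text{whenever }C\ge\max\Big\{r_0+1,\frac1{1-q}\Big\}. \tag{3.2}$$

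The corrected form of [5, Theorem 3.4] is the case $n=n_{\alpha,\delta}+1$ and $C=\max\{\kappa+1,1/(1-q)\}$, with $\kappa\ge r_0+1$. The main result is therefore proved, with $r_0+1$ in place of $\kappa+1\ge r_0+2$.

## 4 Choice of the parameter and stopping rules

The rates in [5, Section 4] follow from (3.2) by the usual arguments, which we include for completeness. In Theorems 4.1 and 4.2 we assume (i)–(iii), Assumptions 3.1 and 3.2, and $k_0r_0<1$. Fix $C$ as in (3.2), and put $\psi(\lambda):=\lambda\varphi^{-1}(\lambda)$ for $0<\lambda\le\varphi(a_0)$.

### 4.1 A priori choice

For $0<\delta\le a_0\varphi(a_0)$, let $\alpha_\delta$ be the unique solution of $\alpha\varphi(\alpha)=\delta$. Then

$$\frac{\delta}{\alpha_\delta}=\varphi(\alpha_\delta)=\psi^{-1}(\delta). \tag{4.1}$$

**Theorem 4.1.** *Suppose that $\delta\le\alpha_\delta\le a$, as is the case for all sufficiently small $\delta$. Then*

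$$\|x^\delta_{n,\alpha_\delta}-x^\dagger\|\le2C\psi^{-1}(\delta)\qquad\text{for all }n\ge n_{\alpha_\delta,\delta}.$$

*Proof.* Insert (4.1) into (3.2). As $\delta\to0$, both $\alpha_\delta$ and $\delta/\alpha_\delta=\varphi(\alpha_\delta)$ tend to zero, which proves the assertion about small $\delta$. □

### 4.2 Adaptive choice

The following rule and its analysis are due to Pereverzev and Schock [9]. Take $\mu>1$ and $\alpha_i:=\mu^i\alpha_0$ for $0\le i\le M$, where

$$\delta\le\alpha_0,\qquad\alpha_M\le\min\{a,a_0\},\qquad\alpha_0\varphi(\alpha_0)\le\delta<\alpha_M\varphi(\alpha_M).$$

Let $u_i$ be the iterate (2.2) with parameter $\alpha_i$ and index $n_{\alpha_i,\delta}$.

**Theorem 4.2.** *Let $k$ be the largest $i\le M$ such that $\|u_i-u_j\|\le4C\delta/\alpha_j$ for all $j\le i$. Then*

$$\|u_k-x^\dagger\|\le6C\mu\,\psi^{-1}(\delta).$$

*Proof.* Choose $l<M$ with $\alpha_l\le\alpha_\delta<\mu\alpha_l$. For $j\le l$ we have $\varphi(\alpha_j)\le\delta/\alpha_j$, so (3.2) gives $\|u_j-x^\dagger\|\le2C\delta/\alpha_j$. Hence $\|u_l-u_j\|\le4C\delta/\alpha_j$ for $j\le l$, and so $k\ge l$. It follows that

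$$\|u_k-x^\dagger\|\le\|u_k-u_l\|+\|u_l-x^\dagger\|\le\frac{6C\delta}{\alpha_l}\le\frac{6C\mu\delta}{\alpha_\delta}.$$

Now apply (4.1). □

We end with the examples announced in the introduction. They play no part in the proofs above.

**Example 4.3.** The printed constant $\min\{\kappa+1,1/(1-q)\}$ is too small. Take $X=\mathbb R$, $F(x)=x$, $x^\dagger=y=y^\delta=0$ and

$$x_0=99.5,\qquad\beta_0=a=a_0=1,\qquad\varphi(\lambda)=99.5\,\lambda,\qquad k_0=0.$$

All the hypotheses hold, and the printed constant is $1$. For $\alpha=0.01$ and $\delta=0.00995$ we have $q_\alpha=\varphi(\alpha)=\delta/\alpha=0.995$, so $n_{\alpha,\delta}=1$ and $\alpha=\alpha_\delta$. The iteration is $x\mapsto0.495\,x+0.4975$. Its first and second iterates both exceed $25$, whereas $\varphi(\alpha)+\delta/\alpha<2$.

**Example 4.4.** The estimate in Assumption 3.1 cannot be restricted to $h\in\overline{B(x_0,r)}$. On $X=\mathbb R^2$, take

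$$F(s,t)=\big(\tfrac12s|s|,\,t\big),\qquad x^\dagger=(0,14),\qquad x_0=(1,14),\qquad r=4.$$

Then $r_0=1$, $F'(s,t)=\operatorname{diag}(|s|,1)$ and $A=I$. The standing hypotheses hold with $\beta_0=5$, and Assumption 3.2 holds with $\varphi(\lambda)=\lambda$. For $x=(s,t)$ we have $\Phi(x,x_0,h)=((|s|-1)h_1,0)$. Every $h\in\overline{B(x_0,4)}$ satisfies $|h_1|\le5\le\|h\|/2$, so the restricted estimate holds with $k_0=1/2$.

However, solving (2.1) gives $\|x_\alpha-x^\dagger\|=\sqrt{\alpha^2+2\alpha}-\alpha$. For $\delta=\alpha^2$ and $n\ge n_{\alpha,\delta}$, estimate (2.3) implies

$$\|x^\delta_{n,\alpha}-x^\dagger\|\ge\sqrt{2\alpha}-3\alpha.$$

As $\alpha\to0$, this is not bounded by any constant multiple of $\varphi(\alpha)+\delta/\alpha=2\alpha$.

The unrestricted Assumption 3.1 holds here with $k_0=1$. So the example also shows that no bound of this order is possible in general when $k_0r_0=1$.

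## References

[1] R. I. Boţ and B. Hofmann, Conditional stability versus ill-posedness for operator equations with monotone operators in Hilbert space, *Inverse Problems* **32** (2016), no. 12, 125003.

[2] F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Arch. Ration. Mech. Anal.* **24** (1967), 82–90.

[3] S. George, On convergence of regularized modified Newton's method for nonlinear ill-posed problems, *J. Inverse Ill-Posed Probl.* **18** (2010), no. 2, 133–146.

[4] S. George and K. Kanagaraj, Derivative free regularization method for nonlinear ill-posed equations in Hilbert scales, *Comput. Methods Appl. Math.*, DOI 10.1515/cmam-2018-0019.

[5] S. George and M. T. Nair, A derivative-free iterative method for nonlinear ill-posed equations with monotone operators, *J. Inverse Ill-Posed Probl.* **25** (2017), no. 5, 543–551.

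[6] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* **73** (1967), 957–961.

[7] B. Hofmann, B. Kaltenbacher and E. Resmerita, Lavrentiev's regularization method in Hilbert spaces revisited, *Inverse Probl. Imaging* **10** (2016), no. 3, 741–764.

[8] R. S. Palais, A simple proof of the Banach contraction principle, *J. Fixed Point Theory Appl.* **2** (2007), 221–223.

[9] S. Pereverzev and E. Schock, On the adaptive selection of the parameter in regularization of ill-posed problems, *SIAM J. Numer. Anal.* **43** (2005), 2060–2076.

[10] R. Plato and B. Hofmann, Convergence rates of a penalized variational inequality method for nonlinear monotone ill-posed equations in Hilbert spaces, preprint (2018), arXiv:1806.00743.

[11] B. T. Polyak, *Introduction to Optimization*, Optimization Software, New York, 1987.

[12] E. V. Semenova, Lavrentiev regularization and balancing principle for solving ill-posed problems with monotone operators, *Comput. Methods Appl. Math.* **10** (2010), no. 4, 444–454.

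[13] V. S. Shubha, S. George and P. Jidesh, A derivative free iterative method for the implementation of Lavrentiev regularization method for ill-posed equations, *Numer. Algorithms* **68** (2015), no. 2, 289–304.

[14] U. Tautenhahn, On the method of Lavrentiev regularization for nonlinear ill-posed problems, *Inverse Problems* **18** (2002), 191–207.

[15] V. Vasin and S. George, An analysis of Lavrentiev regularization method and Newton type process for nonlinear ill-posed problems, *Appl. Math. Comput.* **230** (2014), 406–413.
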